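# Instance-Wise Convergence Rates of the Distributed Gradient Method: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a solution can be recovered from a run of the distributed gradient algorithm when the costs stay fixed and the iteration count $k$ grows. The $N\ge2$ agents of a connected network hold convex costs on $\mathbb R^d$ with bounded, $L$-Lipschitz gradients, and the sum of the costs has a minimizer. The step-size is $c/(k+1)^\tau$, with $c\le 1/(2L)$ and $\tau\in[0,1]$. Jakovetić, Xavier, and Moura stated the rate $O(1/k^{2/3})$ for $\tau=1/3$. We show that some choice of $\tau$ and of a deterministic output rule attains this rate on every instance if and only if $d\le2$. The rule may use all iterates, function values, and gradients seen by all agents. For $\tau=1/3$ and $d\ge3$, the arithmetic mean of an agent's iterates attains $o(\log k/k^{2/3})$, and no rule improves on this guarantee. The weighted running average of the original statement attains $O(1/k^{2/3})$ for $d=1$, but can lose a full factor $\log k$ for every $d\ge2$.**

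***Keywords*— Convergence rate analysis, Distributed optimization, Gradient methods, Lower bounds.**

## I. Introduction

In the distributed gradient algorithm of Nedić and Ozdaglar [2], $N$ networked agents minimize a sum of private convex costs by mixing their estimates and taking local gradient steps. Reference [1] studies this algorithm for costs with Lipschitz continuous and bounded gradients. Its Theorem 1 states that, with step-size proportional to $(k+1)^{-1/3}$, each agent's weighted running average has optimality gap $O(1/k^{2/3})$. The proof is written for $d=1$, and the result is asserted for every dimension $d$.

The passage to equation (9) of [1] treats $\sum_{t<k}(t+1)^{-3\tau}$ as $O(k^{1-3\tau})$, which fails at $\tau=1/3$. The argument therefore gives only $O(\log k/k^{2/3})$. This leaves two questions. Is the stated theorem true? If it is not, can a better way of processing the iterates restore it? Worst-case examples that change with $k$ cannot settle either question, because the theorem concerns fixed costs and lets the constant depend on them.

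**Main contribution.** We answer both questions on every connected network with at least two agents. Our main result is a construction in $\mathbb R^3$ for $\tau=1/3$. Given any deterministic output rule and any sequence $\eta_k\to0$, it yields a single instance on which the gap is at least $\eta_k\log k/k^{2/3}$ infinitely often. On this instance the disagreement between agents drives the iterates away from the solution set, into a region where the observations do not reveal one coordinate of the solution.

Both the dimension and the rate are sharp. The arithmetic mean of the iterates attains $o(\log k/k^{2/3})$ in every dimension, and $O(1/k^{2/3})$ for $d\le2$. We also show that Theorem 1 of [1] is true for $d=1$ and false for $d\ge2$, even when the solution is unique.

The closest earlier lower bound is the $\Omega(1/k^{2/3})$ worst-case bound of [3], which concerns the iterates themselves. Ours is larger, holds on one fixed instance, and covers all output rules. Reference [4] gives ergodic upper bounds for the same step-size family, the best being $O(\log k/\sqrt k)$. Reference [5] obtains the order $k^{-2/3}$ with a step-size tuned to a known horizon. The faster methods of [3], [6] change the iteration, and our lower bounds do not apply to them. In nonsmooth centralized optimization, logarithmic losses are known for particular outputs, namely the average [7] and the last iterate [8]. The loss we find for $d\ge3$ affects every output.

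We use three familiar devices: the resisting oracle [9], local smoothing of a maximum of simple functions [10], and the hiding of information at infinitely many scales in one instance, as in statistical lower bounds [11]. The upper bounds refine the inexact oracle argument of [1], [12].

**Paper organization.** Section II gives the model and the algorithm, and Section III states the results. Sections IV and V prove the upper and lower bounds, respectively. Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $s_+=\max\{s,0\}$, and $J=\frac1N\mathbf 1\mathbf 1^\top$. Unless stated otherwise, the constants in $O,\Omega,\Theta$ and the generic constant $C$ may depend on the instance, but not on time.

## II. Model and Distributed Gradient Algorithm

### A. Optimization and network models

The agents' problem is
$$\text{minimize}\quad f(x):=\textstyle\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d.\tag{1}$$

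*Assumption 1 (Optimization model)* Each $f_i$ is convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le G$, where $L,G>0$. The solution set $X^\star$ of (1) is nonempty.

We denote the optimality gap by $\phi(x):=f(x)-\min f$.

*Assumption 2 (Network model)* We have $N\ge2$. The weight matrix $W$ is symmetric, entrywise nonnegative, and stochastic, and $\mu:=\|W-J\|<1$.

### B. Algorithm and output rules

From a common initial point $x_i(0)=x^0$, the agents iterate
$$x_i(k+1)=\sum_{j}W_{ij}x_j(k)-\alpha_k\nabla f_i(x_i(k)).\tag{2}$$

**Step size.** We take $\alpha_k=c/(k+1)^\tau$, with $0<c\le1/(2L)$ and $\tau\in[0,1]$, and set $S_k=\sum_{t<k}\alpha_t$. Throughout, $W,L,G,c$ are arbitrary but fixed.

**Instances.** An *instance* consists of costs that obey Assumption 1, together with a point $x^0$. Translating the costs gives the normalization $x^0=0$ of [1].

**Output rules.** The *record* at time $k$ is the list of triples $(x_i(t),f_i(x_i(t)),\nabla f_i(x_i(t)))$ for all $i$ and all $t\le k$. An *output rule* is any sequence of maps taking the record at time $k$ to a point $\widehat x(k)\in\mathbb R^d$. Two rules that agent $i$ can compute locally are the weighted running average of [1] and the arithmetic mean:
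$$x_{i,\rm ra}(k)=\frac1{S_k}\sum_{t<k}\alpha_tx_i(t),\qquad x_{i,\rm av}(k)=\frac1k\sum_{t<k}x_i(t).$$

## III. Convergence Rates: Statement of the Results

All three theorems concern algorithm (2) under Assumptions 1 and 2.

**Theorem 1** Fix any output rule.

(a) Let $\tau=1/3$ and $d\ge3$. For every positive sequence $\eta_k\to0$, there is an instance on which
$$\phi(\widehat x(k))\ge\eta_k\,\frac{\log k}{k^{2/3}}\quad\text{for infinitely many }k.$$

(b) Let $\tau=1/3$ and $d\ge1$. There is an instance with $\limsup_k k^{2/3}\phi(\widehat x(k))>0$.

(c) Let $\tau\ne1/3$ and $d\ge1$. There is an instance with $\limsup_k k^{2/3}\phi(\widehat x(k))=\infty$.

**Theorem 2** Let $\tau=1/3$. On every instance and at every agent, $\phi(x_{i,\rm av}(k))=o(\log k/k^{2/3})$. If $d\le2$, or if $X^\star$ is bounded, then $\phi(x_{i,\rm av}(k))=O(1/k^{2/3})$.

Thus some $\tau$ and some output rule give $O(1/k^{2/3})$ on all instances exactly when $d\le2$. The next result settles the statement made in [1].

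**Theorem 3** Let $\tau=1/3$.

(a) On every instance and at every agent, $\phi(x_{i,\rm ra}(k))=O(\log k/k^{2/3})$. If $d=1$, the gap is $O(1/k^{2/3})$.

(b) If $d\ge2$, there is an instance with a unique solution on which, at every agent,
$$\limsup_{k\to\infty}\frac{k^{2/3}}{\log k}\,\phi(x_{i,\rm ra}(k))>0.$$
If $d\ge3$, the same holds with $\liminf$ in place of $\limsup$.

The sharp guarantees for $\tau=1/3$ are therefore as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Best output rule | $O(k^{-2/3})$ | $O(k^{-2/3})$ | $o(k^{-2/3}\log k)$ |
| Weighted running average | $O(k^{-2/3})$ | $O(k^{-2/3}\log k)$ | $O(k^{-2/3}\log k)$ |

## IV. Upper Bounds: Proof

Subsection IV-A derives the basic estimates for the global average $\overline x(t)=\frac1N\sum_ix_i(t)$. Subsection IV-B bounds its distance to $X^\star$, and Subsection IV-C proves Theorems 2 and 3(a).

### A. Disagreement and inexact oracle estimates

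Let $\widetilde x(t)$ and $\nabla F(t)$ be the matrices with rows $\widetilde x_i(t)=x_i(t)-\overline x(t)$ and $\nabla f_i(x_i(t))$. As in [1, Lemma 5], unrolling (2) gives
$$\widetilde x(t)=-\sum_{m=0}^{t-1}\alpha_{t-1-m}W^m(I-J)\nabla F(t-1-m).\tag{3}$$
Here $\|W^m(I-J)\|\le\mu^m$ and $\alpha_{t-1-m}\le(m+2)\alpha_t$. Set $C_W=\sum_{m\ge0}(m+2)\mu^m$ and $\rho_t=(\sqrt N C_W+1)G\alpha_t$. Then
$$\|\widetilde x_i(t)\|\le\rho_t-G\alpha_t,\qquad\|\overline x(t+1)-\overline x(t)\|\le G\alpha_t.\tag{4}$$

For the rest of this section, $\tau=1/3$. Fix $x^\star\in X^\star$ and define
$$\phi_i(x)=f_i(x)-f_i(x^\star)-\nabla f_i(x^\star)^\top(x-x^\star),\qquad E_t=\textstyle\sum_i\phi_i(x_i(t)).$$
The $\phi_i$ are nonnegative and sum to $\phi$, so they vanish on $X^\star$. Smoothness gives $\|\nabla\phi_i\|^2\le2L\phi_i$, and hence
$$\phi_i(x+e)\le2\phi_i(x)+L\|e\|^2.\tag{5}$$
In particular, both $\phi(\overline x(t))$ and $\phi(x_i(t))$ are at most $2E_t+4NL\rho_t^2$.

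The next lemma evaluates the oracle error at the comparison point. This is what allows the geometry of $X^\star$ to enter.

**Lemma 4** For every $x^\bullet\in\mathbb R^d$,
$$\|\overline x(t+1)-x^\bullet\|^2\le\|\overline x(t)-x^\bullet\|^2-\frac{\alpha_t}NE_t+\frac{2\alpha_t}N\sum_i\phi_i(x^\bullet+\widetilde x_i(t)).$$

*Proof:* We have $\overline x(t+1)=\overline x(t)-\frac{\alpha_t}N\sum_i\nabla\phi_i(x_i(t))$. Expand the square. By convexity,
$$\nabla\phi_i(x_i(t))^\top(\overline x(t)-x^\bullet)\ge\phi_i(x_i(t))-\phi_i(x^\bullet+\widetilde x_i(t)).$$
The quadratic term is at most $2L\alpha_t^2E_t/N\le\alpha_tE_t/N$. ∎

For $x^\bullet\in X^\star$ and $s<k$, Lemma 4 and (5) yield
$$\|\overline x(k)-x^\bullet\|^2+\frac1{2N}\sum_{t=s}^{k-1}\alpha_t\phi(x_i(t))\le\|\overline x(s)-x^\bullet\|^2+\sum_{t=s}^{k-1}\frac C{t+1}.\tag{6}$$
The same holds with $\overline x(t)$ in place of $x_i(t)$. In particular, $\|\overline x(k)\|=O(\sqrt{\log k})$.

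**Lemma 5** For $k\ge2$, both $\phi(\overline x(k))$ and $\phi(x_i(k))$ are at most $Ck^{-1/3}\log k$. Here $C$ depends only on $W,L,G,c$ and an upper bound on $\operatorname{dist}(x^0,X^\star)$.

*Proof:* The update of $\overline x(t)$ is a gradient step for $\phi$ with step-size $\alpha_t/N\le1/(NL)$ and gradient error at most $NL\rho_t$. Therefore
$$\phi(\overline x(t+1))\le\phi(\overline x(t))+\frac{\alpha_t}{2N}(NL\rho_t)^2\le\phi(\overline x(t))+\frac C{t+1}.$$
By (6), one of the $\lceil k^{2/3}\rceil$ times preceding $k$ has $\phi(\overline x(t))\le Ck^{-1/3}\log k$. The increase from that time to $k$ is at most $Ck^{-1/3}$. Inequality (5) transfers the bound to $x_i(k)$. ∎

### B. Distance to the solution set

**Lemma 6** Let $D_t=\operatorname{dist}(\overline x(t),X^\star)$. Then $D_t=o(\sqrt{\log t})$. If $X^\star$ is bounded or $d\le2$, then $D_t$ is bounded.

*Proof:* By Lemma 5, all $\overline x(t)$ lie in one sublevel set $\Lambda$ of $\phi$. The sets $\Lambda$ and $X^\star$ have the same recession cone [13, Theorem 8.7]. Suppose that, along a subsequence, $\|\overline x(t)\|\to\infty$ and $\overline x(t)/\|\overline x(t)\|\to e$. Then $e$ belongs to this cone, so $x^\star+\|\overline x(t)\|e\in X^\star$ and $D_t=o(\|\overline x(t)\|)$ along the subsequence. This proves the first claim.

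If $X^\star$ is bounded, so is $\Lambda$. If $X^\star$ has an interior point $x^\bullet$, the last term in Lemma 4 eventually vanishes, and $\overline x(t)$ is bounded. If $X^\star$ is a line in $\mathbb R^2$, then $\Lambda$ is a strip of finite width around it.

The only remaining case with $d\le2$ is a half-line in the plane. Choose coordinates $(y,z)$ with $X^\star=\{(y,0):y\ge0\}$. The coordinate $y$ is bounded below on $\Lambda$, since otherwise $\Lambda$ would have a second recession direction. By symmetry, it suffices to bound $\overline z(t)$ above.

Let $a\ge1$ and $x^\bullet_t=(a,\rho_t)$, and suppose $\overline z(t)\ge1$. The point $x_t^\bullet+\widetilde x_i(t)$ has first coordinate at least $1-\rho_t$ and second coordinate in $[0,2\rho_t]$. Recall that $\rho_t\|\overline x(t)\|\to0$. Hence, for large $t$, this point equals $\lambda\overline x(t)+(1-\lambda)p$ with $p\in X^\star$ and $0\le\lambda\le2\rho_t$. Consequently,
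$$\phi_i(x_t^\bullet+\widetilde x_i(t))\le2\rho_t\,\phi(\overline x(t))\le4\rho_tE_t+C\rho_t^3.$$
For $t\ge t_1$, with $t_1$ independent of $a$, Lemma 4 now gives
$$\|\overline x(t+1)-x^\bullet_t\|^2\le\|\overline x(t)-x_t^\bullet\|^2+C\alpha_t^4.$$
Thus $V_t=(1+\|\overline x(t)-x^\bullet_t\|^2)^{1/2}$ grows in such a step by at most $C\alpha_t^4+\rho_t-\rho_{t+1}$, which is summable.

Consider a maximal run of consecutive times $t\ge t_1$ with $\overline z(t)\ge1$. Let $s$ be its first time, and take $a=\max\{1,\overline y(s)\}$. Either $s=t_1$ or $\overline z(s)\le1+\rho_0$, so $V_s$ is bounded independently of the run. The same is then true of $V_t$, and hence of $\overline z(t)$, throughout the run. ∎

### C. Proofs of Theorems 2 and 3(a)

*Proof of Theorem 2:* Apply (6) to the block $2^n\le t<2^{n+1}$, with $x^\bullet$ the projection of $\overline x(2^n)$ on $X^\star$. The sum of $\phi(x_i(t))$ over the block is at most $C2^{n/3}(1+D_{2^n}^2)$. Summing over blocks and using convexity,
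$$\phi(x_{i,\rm av}(k))\le Ck^{-2/3}\Big(1+\max_{t\le k}D_t^2\Big).$$
Lemma 6 completes the proof. ∎

*Proof of Theorem 3(a):* The general bound follows from (6) with $s=0$ and convexity.

Let $d=1$ and $x^\star=0$, and put $p_t=\operatorname{sign}(\overline x(t))(|\overline x(t)|-\rho_t)_+$. We claim that
$$|p_{t+1}|\le|p_t|-\frac{\alpha_t}N|\phi'(p_t)|+\rho_t-\rho_{t+1}.\tag{7}$$
If $|\overline x(t)|\le\rho_t-G\alpha_t$, then $p_t=0$ and $|\overline x(t+1)|\le\rho_t$, so (7) holds. Otherwise, assume by symmetry that $\overline x(t)>0$. By (4), every $x_i(t)\ge p_t\ge0$. Monotonicity of the derivatives gives
$$-G\alpha_t\le\overline x(t+1)\le\overline x(t)-\alpha_t\phi'(p_t)/N.$$
Since $\alpha_t\phi'(p_t)/N\le p_t$, (7) follows.

By (7), $p_t$ is bounded and $\sum_t\alpha_t|\phi'(p_t)|<\infty$. As $\phi(p)\le|p||\phi'(p)|$, we get $\sum_t\alpha_t\phi(p_t)<\infty$. The weighted average of $p_0,\dots,p_{k-1}$ therefore has gap $O(1/S_k)$. Its distance from $x_{i,\rm ra}(k)$ is at most $2S_k^{-1}\sum_{t<k}\alpha_t\rho_t=O(k^{-1/3})$, and (5) finishes the proof. ∎

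## V. Lower Bounds: Proof

Subsection V-A introduces costs for which disagreement keeps agent 1 at distance $\Omega(\alpha_t)$ from the solution in one coordinate. Subsections V-B and V-C prove Theorem 1, and Subsection V-D proves Theorem 3(b).

### A. Costs with persistent disagreement

Let $\tau\le1/3$, and write $x=(y,z)$ with $y\in\mathbb R^{d-1}$ and $z\in\mathbb R$. Let $q$ be the Huber function: $q(z)=z^2/2$ for $|z|\le1$, and $q(z)=|z|-1/2$ otherwise. For a convex 1-Lipschitz function $\Phi$, consider its Moreau envelope
$$H(x)=\min_{x'}\Big\{\Phi(x')+\tfrac12\|x-x'\|^2\Big\}.$$
The function $H$ is convex with a 1-Lipschitz gradient, and the minimizer $x'$ satisfies $\nabla H(x)=x-x'\in\partial\Phi(x')$ [13, §31].

Set
$$\sigma=\min\Big\{\frac G4,\frac1{4c}\Big\},\qquad\gamma=\min\Big\{1,L,\frac{\sigma}{20C_W}\Big\},\qquad\nu=\frac\sigma{10}.$$
Let $v=(1,-1,0,\dots,0)^\top\in\mathbb R^N$ and $g=-\sigma(I-W)v$. We use the costs
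$$f_1=\gamma H+g_1z,\qquad f_2=\gamma q(z)+g_2z,\qquad f_i=g_iz\quad(i>2).\tag{8}$$
They are convex, their gradients obey Assumption 1, and $f=\gamma(H+q(z))$.

Let $x'(t)=(y'(t),z'(t))$ be the minimizer that defines $H(x_1(t))$, and put $h_t=\gamma\alpha_t/N\le\min\{\alpha_t,1/4\}$. Only $f_1$ depends on $y$, so (3) gives $\|\widetilde y_1(t)\|\le\gamma C_W\alpha_t\le1$. Therefore
$$\begin{gathered}\overline y(t+1)=\overline y(t)-h_t\nabla_yH(x_1(t)),\\ \|\overline y(t+1)-\overline y(t)\|\le1,\qquad\|y'(t)-\overline y(t)\|\le2.\end{gathered}\tag{9}$$

**Lemma 7** There is an initial value $z^0$, depending only on $W,L,G,c,\tau$, with the following property. If $u\in[0,1/2]$ and
$$\partial_zH(x_1(t))\le u+2(z'(t)+2u)_+\quad\text{for all }t,\tag{10}$$
then $z'(t)+2u\ge\nu\alpha_t$ for all $t$.

*Proof:* Put $\zeta=z'(t)+2u$ and $n=\partial_zH(x_1(t))-u$. Then $z_1(t)+u=\zeta+n$ and $n\le2\zeta_+$. Hence $n\le(z_1(t)+u)_+$ and $z_1(t)+u\le3\zeta_+$. It thus suffices to prove $z_1(t)+u\ge0.4\sigma\alpha_t$.

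In (3), the contribution of $g$ to $\widetilde z(t)/\alpha_t$ tends to $\sigma\sum_mW^m(I-W)v=\sigma v$, by dominated convergence. The remaining contribution has norm at most $\sqrt2\gamma C_W<0.08\sigma$. So there is $t_0$, independent of $\Phi$ and $x^0$, such that for $t\ge t_0$,
$$\|\widetilde z(t)-\sigma\alpha_tv\|\le0.1\sigma\alpha_t,\qquad\alpha_t-\alpha_{t+1}\le h_t\alpha_t.$$
Take $z^0=1+GS_{t_0}$. For $t\le t_0$ we then have $z_i(t)\ge1\ge\sigma\alpha_t$ for all $i$.

For $t\ge t_0$, the quantity $\xi_t=\overline z(t)+u$ satisfies
$$\xi_{t+1}\ge\xi_t-h_t\big[(\xi_t+1.1\sigma\alpha_t)_++u+q'(\xi_t-u-0.9\sigma\alpha_t)\big].$$
The right side is nondecreasing in $\xi_t$. At $\xi_t=-\sigma\alpha_t/2$ it equals $-\sigma\alpha_t/2+0.8h_t\sigma\alpha_t$, which is at least $-\sigma\alpha_{t+1}/2$. By induction $\xi_t\ge-\sigma\alpha_t/2$, and so $z_1(t)+u\ge0.4\sigma\alpha_t$. ∎

### B. Proof of Theorem 1(a)

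It suffices to treat $d=3$, since the costs can ignore further coordinates. Write $x=(a,b,z)$ and start at $(0,0,z^0)$.

The optimal $z$ will encode a sequence of bits. At stage $j$, a function $A_j$ turns the disagreement of Lemma 7 into a drift of length $\Theta(\sqrt{\log k_j})$ along $b$. After the drift, an almost flat function $B_j$ has height $\Theta(\log k_j/k_j^{2/3})$ at the iterate. Together, $A_j$ and $B_j$ hide the $j$-th bit until time $k_j$.

**Parameters.** Let $\kappa_j=10^{-j}$, $Y_0=100$, $\theta_0=1$, and $w_0=1/8$. For integers $K_1<K_2<\cdots$, define
$$k_j=K_j^4,\qquad Y_j^2=\frac{\kappa_{j-1}^2\gamma\nu^2c^3}{400N}\log K_j,\qquad\theta_j=\frac{Y_j}{100S_{k_j}},\qquad w_j^2=\frac{\theta_jY_j}{210}.$$
Each $K_j$ will be taken sufficiently large in terms of its predecessors. As $K_j\to\infty$, we have $Y_j\to\infty$, $\theta_j\to0$, and $w_j=o(\alpha_{K_j^2})$. In particular, we may require
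$$Y_j\ge Y_{j-1},\qquad\theta_j\le\theta_{j-1}/420,\qquad w_j\le w_{j-1}/4.\tag{11}$$

**Costs.** For $\omega\in\{0,1\}^{\mathbb N}$ and $1\le j\le\infty$, put
$$u_j=\sum_{1\le l<j}\omega_lw_l,\qquad\zeta_j=z+2u_j,\qquad\ell_j=u_jz+u_j^2,$$
and write $u=u_\infty\le1/24$. For $j<l\le\infty$ and $\Delta=u_l-u_j\in[0,2w_j]$,
$$\zeta_l=\zeta_j+2\Delta,\qquad\ell_l-\ell_j=\Delta(\zeta_j+\Delta)=\Delta(\zeta_l-\Delta).\tag{12}$$
With $m_j(b)=1+\min\{b/Y_j,1\}$, define
$$\begin{aligned}A_j&=\ell_j-5w_j^2+\max_{0\le\delta\le w_{j-1}}\Big\{\delta\zeta_j-\tfrac12\delta^2m_j(b)\Big\},\\ B_j&=\ell_j-5w_j^2+\theta_j(b-\kappa_ja),\\ \Phi&=\sup_{j\ge1}\max\{A_j,B_j\}.\end{aligned}$$
These functions are convex, because $m_j$ is concave, and they are 1-Lipschitz. We use $\Phi$ in (8).

We call $A_j$, $B_j$, and their pointwise limit $\ell_\infty$ the *pieces* of $\Phi$. A piece is *active* where it equals $\Phi$. The pieces depend continuously on a compact index set, so $\partial\Phi$ is the convex hull of the subdifferentials of the active pieces [14, Theorem D.4.4.2].

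**Optimality gap.** Consider any $x$, its associated minimizer $x'$, and $n=\partial_zH(x)-u$. Substituting $z'=z-n-u$ gives
$$\frac{f(x)}\gamma\ge(\Phi-\ell_\infty)(x')+\frac{n^2}2+\Big[q(z)+uz+\frac{u^2}2\Big].\tag{13}$$
All three terms are nonnegative. The bracket is convex and equals $(z+u)^2/2$ for $|z|\le1$.

At $(0,0,-2u)$, (12) gives $\zeta_j\le0$ and $\ell_j\le\ell_\infty+4w_j^2$, so $\Phi=\ell_\infty=-u^2$ there. It follows that $f(0,0,-u)\le0$. Thus $(0,0,-u)$ is a solution, $\min f=0$, and
$$\phi(x)\ge\tfrac\gamma2\min\{|z+u|,1/2\}^2.\tag{14}$$

**Dynamics.** From now on, the pieces and the $\zeta_j$ are evaluated at $x'(t)=(a',b',z')$. By (9), the increment of $(\overline a,\overline b)$ is $h_t$ times a convex combination of vectors supplied by the active pieces:

- $A_l$ supplies $(0,p)$ with $0\le p\le w_{l-1}^2/(2Y_l)$, and $p=0$ if $b'>Y_l$.
- $B_l$ supplies $\theta_l(\kappa_l,-1)$. It can be active only if $b'\ge\kappa_la'$, since otherwise $B_l<A_l$.
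- $\ell_\infty$ supplies zero.

Hence $\overline a$ is nondecreasing and $a'\ge-2$. Also, $\overline b$ decreases only when $b'\ge-2$, so $\overline b\ge-5$ and $b'\ge-7$. It follows that $m_l(b')\in[1/2,2]$ for all $l$.

The maximizing $\delta$ in $A_l$ is therefore at most $2(\zeta_l)_+\le2(\zeta_\infty)_+$. The $z$-derivative of each piece is $u_l$ or $u_l+\delta$, so (10) holds. Lemma 7 gives
$$\zeta_\infty\ge\nu\alpha_t,\qquad\zeta_j\ge\nu\alpha_t-4w_j.\tag{15}$$
Finally, Lemma 5, (13), and the identity $\zeta_\infty=z_1(t)+u-n$ show that
$$\zeta_\infty\to0,\qquad\Phi-\ell_\infty\to0\qquad(t\to\infty).\tag{16}$$
Since $\operatorname{dist}(x^0,X^\star)\le z^0+1$, this convergence is uniform over $\omega$ and over all parameter sequences that satisfy (11).

**Lemma 8** Suppose each $K_j$ is sufficiently large in terms of its predecessors. Then, for all $\omega$, all $j$, and all $t\le k_j$, every piece with index in $(j,\infty]$ is at most $\max\{A_j,B_j\}-w_j^2$ at $x'(t)$.

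*Proof:* Drop the index $j$ from $K,k,Y,\theta,w$, and write $\kappa=\kappa_{j-1}$. All times below are at most $k$.

*Step 1: Upper bounds.* Call $B_l$ with $l\ge j$ and $A_l$ with $l>j$ *minor*, and call the other $A_l,B_l$ *major*. By (11), minor pieces supply vectors whose entries have modulus at most $\theta$. Their total effect on either coordinate is at most $\theta S_k=Y/100$.

Major pieces increase $\overline b$ only when $b'\le Y$. Considering the last time at which $\overline b\le Y+2$, we get $\overline b\le Y+3+Y/100$, and so $b'\le1.1Y$. Major pieces increase $\overline a$ only when $\kappa_la'\le b'$ for some $l<j$, which forces $a'\le1.1Y/\kappa$. The same argument then bounds $\overline a$. Since $Y\ge100$,
$$\overline b,\ b'\le1.1Y,\qquad\overline a,\ a'\le2Y/\kappa.\tag{17}$$

Let $l>j$. By (12), $\ell_l-\ell_j\le2w(\zeta_j)_++4w^2$. The maximum over $\delta$ in $A_l$ is at most $w(\zeta_j)_++4w^2$, and $\theta_l(b'-\kappa_la')\le2Y\theta/420=w^2$. Thus every piece with index in $(j,\infty]$ is at most
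$$\ell_j+3w(\zeta_j)_++8w^2.\tag{18}$$

*Step 2: There is a time $T\in[K,K^2)$ with $b'\ge Y$.* Suppose not, and let $t\in[K,K^2)$. For large $K$, (15) and (16) give
$$\nu\alpha_t/2\le\zeta_j\le\zeta_\infty\le w_{j-1}/4.$$
The maximizer in $A_j$ is then $\delta=\zeta_j/m_j(b')\ge\nu\alpha_t/4$, and $A_j\ge\ell_j-5w^2+\zeta_j^2/4$. Since $w=o(\alpha_{K^2})$, this exceeds both (18) and the bound $B_j\le\ell_j+420w^2$. For $l<j$, (12) gives
$$A_l\le\ell_\infty+4w_l^2-5w_l^2+\zeta_\infty^2<\ell_\infty.$$
So only $A_j$ and the $B_l$ with $l<j$ can be active.

Consider $\Psi=\overline b+2\overline a/\kappa$. The vector supplied by $A_j$ increases $\Psi$ at rate $\delta^2/(2Y)\ge\nu^2\alpha_t^2/(32Y)$. The vector supplied by $B_l$ increases it at rate $\theta_l(2\kappa_l/\kappa-1)\ge\theta_{j-1}$, which also exceeds $\nu^2\alpha_t^2/(32Y)$ when $K$ is large. Therefore
$$\Psi(K^2)-\Psi(K)\ge\frac{\gamma\nu^2c^3}{32NY}\sum_{t=K}^{K^2-1}\frac1{t+1}\ge\frac{\gamma\nu^2c^3\log K}{64NY}=\frac{6.25\,Y}{\kappa^2}.$$
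This contradicts $-5\le\Psi\le1.1Y+4Y/\kappa^2$.

*Step 3: For $T\le t\le k$, we have $B_j\ge\ell_j+100w^2$.* Let $j\ge2$. At time $T$, for large $K$, (12) and (16) give
$$B_{j-1}\le\Phi\le\ell_\infty+1\le\ell_{j-1}+2.$$
Hence $\theta_{j-1}(b'-\kappa a')\le3$, and $\kappa a'\ge Y-3/\theta_{j-1}$ at that time. Since $\overline a$ is nondecreasing, for all $t\ge T$ we have
$$\kappa a'\ge Y-3/\theta_{j-1}-4\ge0.9Y,$$
again for large $K$. From time $T$ on, major pieces can therefore decrease $\overline b$ only when $b'\ge0.9Y$. For $j=1$ they never decrease it.

In both cases, considering the last time at which $\overline b\ge0.9Y-2$ gives $\overline b\ge0.9Y-3-Y/100$, and so $b'\ge0.8Y$. By (17), $\kappa_ja'\le0.2Y$. Thus $B_j\ge\ell_j-5w^2+\theta Y/2=\ell_j+100w^2$.

*Step 4: Comparison with (18).* If $\zeta_j\ge30w$, take $\delta=4w$ in $A_j$. This gives
$$A_j\ge\ell_j+4w\zeta_j-21w^2\ge\ell_j+3w\zeta_j+9w^2,$$
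as required. If $\zeta_j<30w$, then $\nu\alpha_t<34w$ by (15), which for large $K$ forces $t>K^2>T$. Now (18) is at most $\ell_j+98w^2$, and Step 3 applies. ∎

*Proof of Theorem 1(a):* Let $\Phi^{[j]}=\max_{l\le j}\max\{A_l,B_l\}$. This function depends on $\omega$ only through $\omega_1,\dots,\omega_{j-1}$. By Lemma 8 and the Lipschitz bound on the pieces, $\Phi=\Phi^{[j]}$ near $x'(t)$ for each $t\le k_j$.

A local minimizer of a convex function is global. Hence the envelopes of $\Phi$ and $\Phi^{[j]}$ have the same value and gradient at $x_1(t)$. By induction on $t$, the two functions generate the same record up to time $k_j$. The last coordinate $\widehat z$ of $\widehat x(k_j)$ is therefore determined by $\omega_1,\dots,\omega_{j-1}$.

Choose the bits in order. Whatever the later bits are, $u$ lies in $[u_j,u_j+w_j/3]$ if $\omega_j=0$, and in $[u_j+w_j,u_j+4w_j/3]$ if $\omega_j=1$. One of these intervals is at distance at least $w_j/3$ from $-\widehat z$, and we select it. For the resulting instance, (14) gives, for every $j$,
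$$\phi(\widehat x(k_j))\ge\frac{\gamma w_j^2}{18}\ge c_1\,100^{-j}\,\frac{\log k_j}{k_j^{2/3}},$$
where $c_1>0$ depends only on $W,L,G,c$. It remains to require, when choosing $K_j$, that $\eta_{k_j}\le c_1100^{-j}$. ∎

### C. Proof of Theorem 1(b) and (c)

It suffices to treat $d=1$.

**The case $\tau\le1/3$.** In the construction above, delete $a$, $b$, and all $B_j$, and set $m_j\equiv1$. Take
$$w_j=\frac{\nu c}{34}(k_j+1)^{-(\tau+1/3)/2},$$
with $k_j$ increasing fast enough that $w_j\le w_{j-1}/4$. Relations (14), (15), and (18) hold as before. For $t\le k_j$, (15) gives $\zeta_j\ge30w_j$, so the first case of Step 4 proves the conclusion of Lemma 8. The same choice of bits yields
$$\phi(\widehat x(k_j))\ge\gamma w_j^2/18=\Omega\big(k_j^{-\tau-1/3}\big).$$
This proves (b), and it proves (c) for $\tau<1/3$.

**The case $\tau>1/3$.** Here $S_k\to\infty$ and $S_k=o(k^{2/3})$. Let $I_0=[0,1]$, and let $I_j$ be the second or the fourth fifth of $I_{j-1}$, according to $\omega_j$. Denote its length by $\lambda_j=5^{-j}$ and its right endpoint by $r_j$. Give every agent the cost
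$$p(x)=\sum_{j\ge1}\theta_j\Big[\frac{\lambda_j}2\,q\Big(\frac{2\operatorname{dist}(x,I_j)}{\lambda_j}\Big)+r_j\Big],\qquad\theta_j=\frac{\lambda_j}{4S_{k_j}}.$$
All terms are minimized at the common point of the intervals. If $k_j$ increases fast enough, then $\sum_j\theta_j\le G$ and $\sum_j2\theta_j/\lambda_j\le L$, so Assumption 1 holds. From $x^0=1$, all agents run gradient descent on $p$.

The gradient step for the terms $l<j$ is a nondecreasing map that fixes $I_{j-1}$ pointwise. The other terms have total slope at most $2\theta_j$. By induction, for $t\le k_j$,
$$x_i(t)\ge r_{j-1}-2\theta_jS_t\ge r_{j-1}-\lambda_j/2.$$
In this region each term $l\ge j$ equals $\theta_l(x-\lambda_l/4)$. So the record at time $k_j$ depends only on $\omega_1,\dots,\omega_{j-1}$.

Choose $\omega_j$ with $\operatorname{dist}(\widehat x(k_j),I_j)\ge\lambda_j/2$. The gap is then at least $\lambda_j^2/(16S_{k_j})$, which exceeds $jk_j^{-2/3}$ if $k_j$ is large enough. ∎

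### D. Proof of Theorem 3(b)

Here no drift is needed. Disagreement holds the iterates near the level $\alpha_t^2$ of the cost, and the weighted average accumulates these levels along long affine stretches.

Let $\varepsilon_0=1/16$ and $\varepsilon_{j+1}=\varepsilon_j^{3/2}$. Let $\pi$ be the even function with $\pi(0)=0$ and $\pi(2^{-j})=\varepsilon_j$ that is affine between consecutive points $2^{-j}$ and has slope 1 on $[1,\infty)$. Its slope $s_j$ on $[2^{-j-1},2^{-j}]$ lies in $[2^j\varepsilon_j,2^{j+1}\varepsilon_j]$. Since $\varepsilon_{j+1}\le\varepsilon_j/4$, the function $\pi$ is convex and 1-Lipschitz. Let $r$ be its inverse on $[0,\infty)$.

**The case $d=2$.** Use (8) with
$$\Phi(y,z)=\max\{\pi(y),\,q(z_+)\}.$$
The origin is the unique solution, and $\phi\ge\gamma H$. Condition (10) holds with $u=0$, so Lemma 7 gives $q(z'(t)_+)\ge e_t:=\nu^2\alpha_t^2/2$.

If $\overline y$ decreases at time $t$, then $\pi$ is active at $x'(t)$ and $y'(t)>0$. In that case $y_1(t)\ge y'(t)\ge r(e_t)$. By (4),
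$$\overline y(t+1)\ge\min\{\overline y(t),\beta_t\},\qquad\beta_t:=r(e_t)-\rho_t.$$
The sequence $\beta_t$ is eventually decreasing. Indeed, $\rho_t$ is a constant multiple of $\sqrt{e_t}$, while for $e\in(\varepsilon_{j+1},\varepsilon_j)$ we have $\sqrt e\,r'(e)\ge2^{-j-1}\varepsilon_j^{-1/4}\to\infty$. Choose $y^0$ so large that $\overline y(t)\ge\beta_t$ until $\beta_t$ becomes decreasing. By induction this inequality holds for all $t$, and therefore
$$y_i(t)\ge r(e_t)-2\rho_t\quad\text{for all }i,t.\tag{19}$$

Let $j$ be large, and consider any $k$ with
$$\varepsilon_j^{1.4}\le e_k\le\varepsilon_j^{1.1}.\tag{20}$$
Let $P_j$ be the affine function that agrees with $\pi$ on $[2^{-j-1},2^{-j}]$. Since $\Phi\ge P_j(y)$, we have $H\ge P_j(y)-s_j^2/2$.

For $t<k$ we have $e_t\ge\varepsilon_{j+1}$, so $P_j(r(e_t))\ge0$. If moreover $t+1\ge(k+1)^{10/11}$, then $e_t\le e_k^{10/11}\le\varepsilon_j$, and so $P_j(r(e_t))=e_t$. Averaging (19) gives
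$$H(x_{i,\rm ra}(k))\ge\frac1{S_k}\sum_{(k+1)^{10/11}\le t+1\le k}\alpha_te_t\;-\;Cs_jk^{-1/3}-\frac{s_j^2}2.$$
The sum is $\Theta(\log k)$. By (20), $s_j=o(\varepsilon_j^{0.7})=o(k^{-1/3})$, so the last two terms are $o(k^{-2/3})$. The gap is thus at least a fixed positive multiple of $\log k/k^{2/3}$ on all the windows (20) with $j$ large.

**The case $d\ge3$.** Let $\Phi$ be the maximum of $q(z_+)$ and one function of the above type for each coordinate of $y$. Use the sequence $\varepsilon_j^{1.2}$ for the second coordinate and $\varepsilon_j$ for the others. The preceding argument applies to each coordinate separately.

The windows now correspond to the ranges $[1.1,1.4]$ and $[1.32,1.68]$ for $\log e_k/\log\varepsilon_j$. The next window of the first coordinate starts at $1.65$. Together the windows cover all large $k$. ∎

## VI. Conclusion

We studied algorithm (2) on fixed convex costs with Lipschitz continuous and bounded gradients. Within the step-size family $c/(k+1)^\tau$, the rate $O(1/k^{2/3})$ can be guaranteed on every instance exactly when $d\le2$. The weighted running average of [1] attains it only for $d=1$, while the arithmetic mean also attains it in the plane. For $d\ge3$ and $\tau=1/3$, the arithmetic mean attains $o(\log k/k^{2/3})$, and no deterministic use of the full record gives a better guarantee. We have not treated step-sizes outside this family.
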